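# Width-independent simulation horizons for nonlinear MPC of GRU networks with an incremental ISS certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This brief studies how long the terminal simulation of a Nonlinear Model Predictive Control (NMPC) law must be for a single-layer Gated Recurrent Unit (GRU) network. The network is assumed to satisfy the standard infinity-norm condition for incremental Input-to-State Stability, with rate $1-1/\tau$. Only the input is constrained, and nominal stability is required for every prediction horizon and every input weight. The known sufficient simulation horizon grows with the logarithm of the number of neurons. We prove that this growth is unavoidable, in the worst case, if the terminal weight is a multiple of the identity. An explicit diagonal weight that depends on the setpoint needs no simulation at all. A single diagonal weight, valid for all setpoints, needs at most $\frac{\tau}{6}\ln\frac{\tau}{\ln\tau}+2\tau$ steps at any width. This last bound is optimal up to $O(\tau)$: for some fully actuated networks, no fixed positive definite weight does better.

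## 1 Introduction

Recurrent neural networks are widely used as predictive models in NMPC. Closed-loop stability is classically obtained through terminal ingredients [10], which may have to be redesigned whenever the setpoint changes. Bonassi, La Bella, Farina and Scattolini [4] avoid this step for exponentially incrementally Input-to-State Stable ($\delta$ISS) models. Their terminal cost simulates the model for $M$ steps under the equilibrium input, and penalizes the resulting states with a matrix $S$. For a GRU with $n$ neurons that satisfies the $\delta$ISS condition of [3] with rate $\lambda$, their criterion requires

$$M+1>\frac{\ln n}{2\ln(1/\lambda)},\tag{1}$$

whichever $S$ is chosen. In their case study the certified horizon is about $440$, and it is replaced by a value estimated from random simulations.

Simulated terminal costs go back to [9] and were analyzed quantitatively in [6, 8]. The recent work [5] combines them with a scalar weight. Its guarantee for all prediction horizons again requires the tail to outlast the overshoot of the stage cost, which with the constants of [4] leads to (1). Other designs avoid the simulation. Setpoint-dependent quadratic costs are computed from matrix inequalities in [7], and structured quadratic costs are used for another class of recurrent networks in [12]. For GRUs, terminal ingredients can be built on an incremental Lyapunov function [13]. In particular, the squared infinity norm gives a valid, though nonsmooth, terminal cost.

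These works leave open a question raised by (1): *does a wider network really need a longer simulation?* We show that the answer depends on the weights that are allowed. Let $\tau=1/(1-\lambda)$, and require, as in [4], stability for every prediction horizon and every input weight.

- If $S$ is a multiple of the identity, growth with $\ln n$ is necessary, even for single-input networks. The coefficient in (1) is asymptotically exact as $\lambda\to1$.
- If $S$ may depend on the setpoint, then $M=0$ suffices. The weight is a fixed diagonal matrix rescaled by the update gate at the equilibrium.
- If one $S$ must serve all setpoints, the worst-case horizon saturates as $n$ grows. Over networks with at most $n$ neurons and any number of inputs, it equals $\frac{\tau}{6}\ln\frac{\tau}{\ln\tau}+O(\tau)$ as soon as $n\ge\tau$.

The third statement is the main result. Our lower bounds exhibit unstable closed loops, so they cannot be removed by a finer stability analysis.

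Section 2 sets up the problem. The terminal weights are designed in Section 3, and the lower bounds are given in Section 4. Section 5 evaluates the resulting horizons, and Section 6 concludes. All proofs are in the Appendix.

### Notation

A prime denotes transposition, $\circ$ is the Hadamard product, and $\|v\|_S^2=v'Sv$. The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_\infty$ is the infinity norm or the matrix norm it induces. Absolute values, inequalities between arrays, $\tanh$ and $\sigma(x)=1/(1+e^{-x})$ act entrywise. A geometric random variable with parameter $\nu\in(0,1)$ takes the value $m\ge1$ with probability $\nu(1-\nu)^{m-1}$.

## 2 Control problem

Consider the GRU $x^+=\varphi(x,u)$, $y=U_ox+b_o$, with state $x\in\mathbb R^n$ and

$$
\begin{aligned}
\varphi(x,u)&=z\circ x+(1-z)\circ r, & r&=\tanh\big(W_ru+U_r(f\circ x)+b_r\big),\\
z&=\sigma(W_zu+U_zx+b_z), & f&=\sigma(W_fu+U_fx+b_f).
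\end{aligned}\tag{2}
$$

The input lies in $\mathcal U=\{\|u\|_\infty\le1\}$. The state lies in the invariant set $\mathcal X=\{\|x\|_\infty\le\check x\}$, where $\check x\ge1$. As in [3, 4], let

$$\check\sigma_z=\sigma(\|[W_z\ \ \check xU_z\ \ b_z]\|_\infty),\qquad \check\sigma_f=\sigma(\|[W_f\ \ \check xU_f\ \ b_f]\|_\infty),$$

and $\check\phi_r=\tanh(\|[W_r\ \ \check xU_r\ \ b_r]\|_\infty)$. Set $h=1-\check\sigma_z$, so that all entries of $z$ belong to $[h,1-h]$.

**Assumption 1** ($\delta$ISS certificate [3]). For a given $\lambda<1$,

$$\kappa:=1-h+h\Big(\frac{\check x}{4}\|U_f\|_\infty+\check\sigma_f\Big)\|U_r\|_\infty+\frac{\check x+\check\phi_r}{4}\|U_z\|_\infty<\lambda .$$

The number $\kappa$ is the rate used in [4], and $\lambda$ may be arbitrarily close to it. Since $\kappa\ge1/2$, we have $\tau=1/(1-\lambda)>2$.

### 2.1 Control architecture

Let $\tilde{\mathcal U}\subseteq\mathcal U$ be compact and fix $Q\succ0$. An *equilibrium* is a pair $\bar x\in\operatorname{Int}\mathcal X$, $\bar u\in\operatorname{Int}\tilde{\mathcal U}$ with $\bar x=\varphi(\bar x,\bar u)$. We write $\varphi_{\bar u}^t$ for the $t$-th iterate of $\varphi(\cdot,\bar u)$. Given a state estimate $\hat x$, the law of [4] applies the first input of a minimizer of

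$$J^\star(\hat x)=\min_{u_0,\dots,u_{N-1}\in\tilde{\mathcal U}}\ \sum_{t=0}^{N-1}\big(\|x_t-\bar x\|_Q^2+\|u_t-\bar u\|_R^2\big)+V(x_N).\tag{3}$$

The predicted states satisfy $x_0=\hat x$ and $x_{t+1}=\varphi(x_t,u_t)$, and the terminal cost is

$$V(x)=\sum_{t=0}^{M}\|\varphi_{\bar u}^t(x)-\bar x\|_S^2 .$$

The plant is assumed to coincide with (2). The estimate comes from any observer that evolves in $\mathcal X$ and satisfies $\|\hat x_k-x_k\|\le\mu_o\lambda_o^k\|\hat x_0-x_0\|$ with $\lambda_o<1$. Such observers are designed in [4].

### 2.2 Problem statement

**Definition 1.** A pair $(S,M)$, with $S\succ0$ and $M\ge0$, is *stabilizing* at an equilibrium if, for every $N\ge1$ and $R\succ0$, the point $(x,\hat x)=(\bar x,\bar x)$ is exponentially stable on $\mathcal X\times\mathcal X$ for the closed loop.

**Problem 1.** Find the shortest simulation horizon that can be guaranteed under Assumption 1 when $S$ is (i) a multiple of the identity, (ii) dependent on the equilibrium, or (iii) arbitrary but common to all equilibria.

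The designs below rely on the following standard criterion, which also underlies [4].

**Lemma 1.** The pair $(S,M)$ is stabilizing at $(\bar x,\bar u)$ if

$$\|\varphi_{\bar u}^{M+1}(x)-\bar x\|_S^2\le\|x-\bar x\|_S^2-\|x-\bar x\|_Q^2\qquad\forall x\in\mathcal X.\tag{4}$$

*Proof.* See Appendix A.1.

## 3 Proposed terminal weights

The factor $n$ in (1) arises when an infinity-norm estimate is converted into a Euclidean one. We avoid this conversion by keeping the estimates of [3] in entrywise form. Define

$$G=|U_r|\Big(\check\sigma_fI+\frac{\check x}{4}|U_f|\Big)+\frac{\check x+\check\phi_r}{4h}|U_z|,\qquad g=1-\frac{1-\lambda}{h}.$$

Assumption 1 gives $\|G\|_\infty\le1-(1-\kappa)/h<g<1$. For an equilibrium with update gate $\bar z$, let $\eta=1-\bar z$ and $H=\operatorname{diag}(\eta)$.

**Lemma 2.** For every equilibrium and every $x\in\mathcal X$,

$$|\varphi(x,\bar u)-\bar x|\le T\,|x-\bar x|,\qquad T=I-H+HG.\tag{5}$$

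*Proof.* See Appendix A.2.

The setpoint enters (5) only through $H$. Stable positive linear systems have diagonal Lyapunov functions [1], and here one of them can be written down for all setpoints at once. Fix a positive vector $q$ with $Q\preceq\operatorname{diag}(q)$.

**Theorem 1** (Setpoint-dependent weight). Under Assumption 1, let

$$\pi=(I-gG')^{-1}q,\qquad S=\operatorname{diag}\Big(\frac{\pi_j}{1-\bar z_j}\Big).$$

Then $(S,0)$ is stabilizing at $(\bar x,\bar u)$. Moreover, $\operatorname{tr}S\le\tau\sum_jq_j$.

*Proof.* See Appendix A.2.

Thus one linear system is solved offline, and updating $S$ at a new equilibrium takes $n$ divisions. If $S$ must stay fixed, the transients of $T$ have to be bounded uniformly in $H$. The following estimate does so without reference to the dimension.

**Proposition 1.** Under Assumption 1, let $p>0$ satisfy $G'p\le gp$. For any $\eta\in[h,1-h]^n$,

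$$(T')^tp\le\frac{1-h}{h}\,\lambda^tp\qquad\forall t\ge0,\tag{6}$$

$$(T')^tp\le\Big(3+7\big(\tau^2/t\big)^{1/3}\Big)\lambda^tp\qquad\forall t\ge\tau.\tag{7}$$

*Proof.* See Appendix A.3.

**Theorem 2** (Fixed weight). Under Assumption 1, let $p=(I-G'/g)^{-1}q$ and $S=2\operatorname{diag}(p)$. Then $(S,M)$ is stabilizing at every equilibrium if

$$2\min\Big\{\frac{1-h}{h},\ 3+7\Big(\frac{\tau^2}{M+1}\Big)^{1/3}\Big\}\,\lambda^{2(M+1)}\le1.\tag{8}$$

In particular, whatever the number of neurons, it is enough that

$$M+1\ge\frac{\tau}{6}\ln\frac{\tau}{\ln\tau}+2\tau.\tag{9}$$

*Proof.* See Appendix A.4.

## 4 Necessity of the simulation horizon

In this section $\tilde{\mathcal U}=\mathcal U$ and $\check x=1$. Instability is meant in the sense of Lyapunov, and it occurs with $N=1$ and an exactly initialized observer. We first show that the non-scalar weights of Section 3 are essential.

**Proposition 2** (Scalar weights). Fix $\lambda\in(1/2,1)$. For every $M\ge0$ there is a single-input GRU satisfying Assumption 1, with an equilibrium at which $(sI,M)$ is not stabilizing for any $s>0$. Its number of neurons $n(M)$ satisfies

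$$\ln n(M)=(1+o(1))\,M\ln\frac{1}{2\lambda-1}\qquad\text{as }M\to\infty .$$

*Proof.* See Appendix A.6.

A horizon that works with scalar weights for all networks of width at most $n$ must therefore be at least $(1-o(1))\ln n/\ln\frac1{2\lambda-1}$ as $n\to\infty$. The ratio between this coefficient of $\ln n$ and the one in (1) tends to one as $\lambda\to1$.

The next result covers all fixed weights, including non-diagonal ones tailored to the network.

**Theorem 3** (Arbitrary fixed weights). There is an absolute constant $c$ with the following property. For every $n\ge2$ and $\lambda\in(1/2,1)$, there is a GRU satisfying Assumption 1, with at most $n$ neurons and as many inputs as neurons, such that whenever

$$M+1\le\frac{\tau}{2}\ln\min\Big\{\frac{\sqrt n}{\ln n},\ \Big(\frac{\tau}{\ln\tau}\Big)^{1/3}\Big\}-c\tau,\tag{10}$$

every $S\succ0$ gives an unstable closed loop for some equilibrium and some $R\succ0$.

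*Proof.* See Appendix A.7.

Take $Q=I$. For each network, consider the least $M$ for which one matrix $S$ is stabilizing at all equilibria. Let $M^\star(n,\lambda)$ be the largest of these values over all networks with at most $n$ neurons that satisfy Assumption 1.

**Corollary 1.** For $n\ge\tau$,

$$M^\star(n,\lambda)=\frac{\tau}{6}\ln\frac{\tau}{\ln\tau}+O(\tau),$$

with an absolute implied constant. Moreover, $M^\star(n,\lambda)=\Theta(\tau\ln\min\{n,\tau\})$ whenever $\min\{n,\tau\}$ exceeds an absolute constant.

*Proof.* For $n\ge\tau$, the first entry of the minimum in (10) is at least a constant times the second. The first claim then follows from (9) and (10). For the second claim, use also that $S=2I$ satisfies (4) when $2n\lambda^{2(M+1)}\le1$, because $\|T\|_\infty\le\lambda$. ∎

**Remark 1.** The constant $1/6$ can be understood as follows, ignoring logarithms. Consider a chain of neurons that attenuates a signal by $1-1/L$ per link. A pulse that has crossed $L$ slow neurons, with $\eta_j=h$, is spread over about $\sqrt L$ of them. If $h\approx L^{-1/2}$, it can then fill $L$ fast neurons, and its squared norm grows by a factor $\sqrt L$. Since $\tau=L/h\approx L^{3/2}$, this factor is $\tau^{1/3}$. The decay $\lambda^{2t}$ needs $\frac{\tau}{6}\ln\tau$ steps to compensate for it.

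**Remark 2.** The lower bounds concern guarantees that hold for all $N$ and $R$, as does the one in [4]. For a particular long prediction horizon, shorter tails can suffice [5, 6, 8].

## 5 Numerical results

The table evaluates the design formulas for $Q=I$; no closed-loop simulation is involved. The criterion of [4] is used with $S=2I$, as in that paper. In (8) we use $(1-h)/h<\tau-1$, so the entries hold for every network with the given $\lambda$.

| $\lambda$ | [4], $n=7$ | [4], $n=64$ | [4], $n=512$ | Theorem 2, any $n$ | Theorem 1, any $n$ |
|---|---|---|---|---|---|
| 0.9 | 12 | 23 | 32 | 13 | 0 |
| 0.99 | 131 | 241 | 344 | 201 | 0 |
| 0.997 | 439 | 807 | 1153 | 730 | 0 |

The fixed weight improves on [4] for wide networks. It need not do so for narrow ones, such as the case study of [4], where $n=7$ and $\lambda\approx0.997$. For that network, Theorem 1 certifies $M=0$ with a quadratic terminal cost and without sampling.

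## 6 Conclusions

For GRUs with the standard $\delta$ISS certificate, the unbounded growth of the simulation horizon with the width is due to the use of scalar terminal weights. A weight scaled by the update gate removes the simulation. A fixed diagonal weight limits it to $\frac{\tau}{6}\ln\frac{\tau}{\ln\tau}+O(\tau)$ steps, which is worst-case optimal for wide networks.

Two questions remain open. For narrow networks, our bounds on $M^\star$ have leading terms $\frac\tau4\ln n$ and $\frac\tau2\ln n$, which differ by a factor of two. In addition, Theorem 3 uses many inputs, and fixed weights might do better when there are few.

## A Proofs

### A.1 Proof of Lemma 1

By (4), $V(\varphi(x,\bar u))\le V(x)-\|x-\bar x\|_Q^2$. Using the constant input $\bar u$ as a candidate in (3) gives

$$\|x-\bar x\|_Q^2\le J^\star(x)\le V(x)\le c_1\|x-\bar x\|_Q^2$$

for some $c_1>1$. Let $u$ be the first optimal input at $x$. Shifting the optimal sequence and appending $\bar u$ gives

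$$J^\star(\varphi(x,u))\le J^\star(x)-\|x-\bar x\|_Q^2\le(1-1/c_1)J^\star(x).$$

For a fixed input sequence, the square root of the cost is the norm of a smooth function of the initial state. It is therefore Lipschitz on $\mathcal X$, uniformly in the inputs, and so is $W=\sqrt{J^\star}$. Along the closed loop,

$$\hat x_{k+1}-\varphi(\hat x_k,u_k)=(\hat x_{k+1}-x_{k+1})+\big(\varphi(x_k,u_k)-\varphi(\hat x_k,u_k)\big).$$

Hence, for some $c_2>0$,

$$W(\hat x_{k+1})\le\sqrt{1-1/c_1}\,W(\hat x_k)+c_2\lambda_o^k\|\hat x_0-x_0\|.$$

Iterating this inequality and using the observer bound gives exponential stability. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

Let $e=x-\bar x$ and $e^+=\varphi(x,\bar u)-\bar x$, and mark equilibrium values with a bar. Then

$$e^+=\bar z\circ e+\eta\circ(r-\bar r)+(z-\bar z)\circ(x-r).$$

The Lipschitz constants of $\sigma$ and $\tanh$ are $1/4$ and $1$, and $f\circ x-\bar f\circ\bar x=f\circ e+(f-\bar f)\circ\bar x$. Therefore

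$$|r-\bar r|\le|U_r|\Big(\check\sigma_fI+\frac{\check x}4|U_f|\Big)|e|,\qquad |(z-\bar z)\circ(x-r)|\le\frac{\check x+\check\phi_r}{4}|U_z||e|.$$

Since $\eta_j/h\ge1$, inequality (5) follows.

For Theorem 1, the Neumann series gives $\pi\ge q$. By (5), convexity and the Cauchy–Schwarz inequality,

$$(e_j^+)^2\le(1-\eta_j)e_j^2+\eta_j\,g\sum_iG_{ji}e_i^2 .$$

Multiplying by $\pi_j/\eta_j$ and summing over $j$ yields

$$\|e^+\|_S^2-\|e\|_S^2\le-\sum_i[\pi-gG'\pi]_i\,e_i^2=-\sum_iq_ie_i^2 .$$

This implies (4) with $M=0$. Finally, summing the entries of $\pi=q+gG'\pi$ gives $(1-g^2)\sum_j\pi_j\le\sum_jq_j$. The trace bound follows from $\eta_j\ge h$ and $h(1-g)=1/\tau$. ∎

### A.3 Proof of Proposition 1

We need two bounds on a sum $X$ of $k$ independent geometric variables with arbitrary parameters:

$$\mathbb P(X=s)\le\frac1{\sqrt{\operatorname{Var}X}},\qquad \mathbb P(X=s)\le\frac{\sqrt k}{s-k}\quad(s>k).\tag{11}$$

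By [2, Theorem 1.1], every discrete log-concave variable satisfies $\max_s\mathbb P(X=s)\le2/\sqrt{1+4\operatorname{Var}X}$. Geometric laws are log-concave, and convolution preserves this property [2, Corollary 4.3]. This proves the first bound.

Estimates like the second are used for hitting times in [11]. To derive it, let $Y=X-k$ and reweight the law by $e^{\zeta Y}$, with $\zeta$ chosen so that $Y$ has mean $s-k$ under the new law $\mathbb P_\zeta$. This $\zeta$ minimizes the convex function $\zeta\mapsto\mathbb E e^{\zeta(X-s)}$, whose value at zero is one. Hence

$$\mathbb P(X=s)=\mathbb P_\zeta(X=s)\,\mathbb E e^{\zeta(X-s)}\le\mathbb P_\zeta(X=s).$$

Under $\mathbb P_\zeta$ the summands are again independent and geometric, with means $1+m_i$ such that $\sum_i m_i=s-k$. The variance of their sum is $\sum_im_i(1+m_i)\ge(s-k)^2/k$, so the first bound gives the second.

*Reduction to a Markov chain.* The matrix $\hat G_{ji}=p_iG_{ij}/p_j$ has row sums at most $g$. Thus $\hat G\le g\Pi$ for some stochastic matrix $\Pi$. With $D=\operatorname{diag}(p_j/\eta_j)$, we have $D^{-1}T'D=I-H+H\hat G$ and $D^{-1}p=\eta$. Therefore, for each $j$,

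$$[(T')^tp]_j\le\frac{p_j}{h}F,\qquad F=[(I-H+gH\Pi)^t\eta]_j.\tag{12}$$

The row sums of $I-H+gH\Pi$ are at most $\lambda$, and $\eta\le1-h$. This proves (6). It also proves (7) if $h>1/4$, so assume from now on that $h\le1/4$ and $t\ge\tau$. Put $s=t+1$ and $L=1/(1-g)=h\tau$, and note that $hs\ge L\ge1$.

Consider a chain started at $j$. In state $i$, it performs an *update* with probability $\eta_i$, drawing its next state from $\Pi$, and otherwise waits. Let $\theta_k$ be the time of the $k$-th update, with $\theta_0=0$. Then

$$F=\sum_{k\ge1}g^{k-1}\,\mathbb P(\theta_k=s).$$

Condition on the sequence of states drawn at the updates. All bounds below are uniform in this sequence. The waiting times $\theta_k-\theta_{k-1}$ become independent geometric variables with parameters $\nu_k\in[h,1-h]$. Define

$$\tilde\nu_k=1-\frac{1-\nu_k}{\lambda}\in(0,\nu_k],\qquad \beta_k=\frac{g\nu_k}{\lambda\tilde\nu_k}=\frac{g}{1-(1-g)h/\nu_k}\le1 .$$

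Let $\tilde{\mathbb P}$ be the law under which the waiting times have parameters $\tilde\nu_k$. The identity $g\nu_k(1-\nu_k)^{m-1}=\lambda^m\beta_k\tilde\nu_k(1-\tilde\nu_k)^{m-1}$ shows that the conditional value of $F$ is

$$\frac{\lambda^s}{g}\sum_{k\ge1}\beta_1\cdots\beta_k\,\tilde{\mathbb P}(\theta_k=s).\tag{13}$$

Call the index $k$ *slow* if $\nu_k\le2h$, and *fast* otherwise.

*Slow indices.* We have $\tilde{\mathbb P}(\theta_k=s)=\tilde\nu_k\tilde{\mathbb P}(\theta_{k-1}<s\le\theta_k)$, and the events on the right are disjoint. Since $\beta_k\tilde\nu_k\le2gh/\lambda$, the slow indices contribute at most $2gh/\lambda$ to the sum in (13).

*Fast indices.* For these, $\beta_k\le\beta:=2g/(1+g)$. Note that $\sum_{i\ge1}\beta^i=2gL$ and $1/(1-\beta)\le2L$. Let $k$ be the $i$-th fast index, so that $\beta_1\cdots\beta_k\le\beta^i$.

Suppose first that $i\le s/4$. Under $\tilde{\mathbb P}$, each slow waiting time has variance at least $1/(8h^2)$. If $k-i\ge hs$, the first bound in (11) thus gives $\tilde{\mathbb P}(\theta_k=s)\le\sqrt{8hs}/s$. Otherwise $k<hs+i\le s/2$, and the second bound gives $\tilde{\mathbb P}(\theta_k=s)\le2\sqrt{hs+i}/s$. By Jensen's inequality, these indices contribute at most

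$$\sum_{i\ge1}\beta^i\frac{\sqrt{8(hs+i)}}{s}\le2gL\frac{\sqrt{8(hs+2L)}}{s}\le10\,gL\sqrt{h/s}.$$

For $i>s/4$, the inequality $i\beta^i\le2gL$ gives $\beta^i\le8gL/s$. Since $\sum_k\tilde{\mathbb P}(\theta_k=s)\le1$, these indices contribute at most $8gL/s\le8gL\sqrt{h/s}$.

*Conclusion.* Substituting the three contributions into (13) and (12) yields

$$(T')^tp\le\big(2+18\,\tau\sqrt{h/t}\big)\lambda^tp .$$

Let $\xi=(\tau^2/t)^{1/3}$. If $h\le1/(7\xi)$, then $18\tau\sqrt{h/t}\le18\xi/\sqrt7\le7\xi$, which gives (7). If $h>1/(7\xi)$, then (7) follows from (6). ∎

### A.4 Proof of Theorem 2

Since $\|G\|_\infty<g$, the vector $p$ is well defined, $p\ge q$, and $G'p=g(p-q)\le gp$. Let $t=M+1$ and $e=x-\bar x$. The row sums of $T^t$ are at most $\lambda^t$. By (5) and the Cauchy–Schwarz inequality,

$$\|\varphi_{\bar u}^t(x)-\bar x\|_S^2\le2\lambda^t\sum_j[(T')^tp]_j\,e_j^2.\tag{14}$$

If (8) holds through the second entry of the minimum, then $t\ge\tau$. Indeed, for $t<\tau$ that entry exceeds $10$, while $\lambda^{2t}>(1-1/\tau)^{2\tau}\ge1/16$. Proposition 1 therefore applies in either case, and bounds (14) by $\frac12\|e\|_S^2$. Since $Q\preceq S/2$, condition (4) holds.

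Now assume (9), and let $\xi=(\tau/\ln\tau)^{1/3}\ge1$. Then $\lambda^{2t}\le\exp(-2t/\tau)\le\exp(-4)/\xi$. From $\ln\tau\le\sqrt\tau$ we get $t\ge\frac{\tau}{12}\ln\tau$, and hence $(\tau^2/t)^{1/3}\le12^{1/3}\xi$. The left side of (8) is thus at most $2(3+7\cdot12^{1/3})\exp(-4)<1$. ∎

### A.5 Two auxiliary facts

For a square matrix $A$ and a vector $v$, define

$$\Psi_S(A,v)=\sum_{k=0}^{M}(A^kv)'S(A^{k+1}v-A^kv).$$

This quantity is linear in $S$, and

$$2\Psi_I(A,v)=\|A^{M+1}v\|^2-\|v\|^2-\sum_{k=0}^M\|A^{k+1}v-A^kv\|^2.\tag{15}$$

**Lemma 3** (Instability test). Under Assumption 1, let $A$ and $B$ be the state and input Jacobians of (2) at an equilibrium. Suppose that $\Psi_S(A,v)>0$, and set

$$P=\sum_{k=0}^M(A^k)'SA^k,\qquad\chi=\frac{v'PAv}{v'Pv},\qquad b=Av-\chi v.$$

If $b$ lies in the range of $B$, then the closed loop with $N=1$ is unstable for some $R\succ0$.

*Proof.* For $N=1$, the input minimizes $\|u-\bar u\|_R^2+V(\varphi(x,u))$. Every minimizer satisfies $\|u-\bar u\|_R^2\le V(\varphi(x,\bar u))$. For $x$ near $\bar x$, it is therefore an interior stationary point near $\bar u$. The Hessian in $u$ at the equilibrium is $2(R+B'PB)\succ0$. By the implicit function theorem the control law is smooth near $\bar x$, and the closed-loop Jacobian is

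$$A-B(R+B'PB)^{-1}B'PA=(I+BR^{-1}B'P)^{-1}A.$$

Since $\Psi_S(A,v)=v'P(A-I)v$, we have $\chi>1$. Also $b'Pv=0$, and $b\ne0$ because $|A|\le T$ by (5). Write $b=Bw$ and take $R^{-1}=\zeta ww'+\epsilon I$. As $\epsilon\to0$ and then $\zeta\to\infty$, the closed-loop Jacobian tends to

$$\Big(I-\frac{bb'P}{b'Pb}\Big)A,$$

which maps $v$ to $\chi v$. By continuity, the spectral radius exceeds one for some $\zeta,\epsilon>0$. ∎

The second fact concerns a *chain* $[Av]_j=(1-\eta_j)v_j+\eta_jav_{j-1}$, with $v_0=0$ and $a\in(0,1)$. Its *pulse of length $w$* is the vector with $v_j=a^j$ for $1\le j\le w$, and $v_j=0$ otherwise.

Consider a walk that starts at $j$ and, at each step, moves from its current site $i$ to $i-1$ with probability $\eta_i$. Let $\theta_{j,i}$ be the first time its position is at most $i$. By induction on $k$, the pulse satisfies

$$[A^kv]_j=a^j\big(\mathbb P(\theta_{j,w}\le k)-\mathbb P(\theta_{j,0}\le k)\big).\tag{16}$$

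The bracket is the probability that the walk lies in $\{1,\dots,w\}$ at time $k$. Let $\delta_j$ be the largest probability with which $\theta_{j,w}$ or $\theta_{j,0}$ takes a given positive value. Taking differences in (16) gives

$$\sum_{k\ge0}[A^{k+1}v-A^kv]_j^2\le2\delta_ja^{2j}.\tag{17}$$

### A.6 Proof of Proposition 2

Take a chain of $d$ neurons, and replace the last one by $K$ copies, each fed by neuron $d-1$. Let $E$ be the corresponding zero-one matrix, which has at most one nonzero entry per row. Set $U_r=2aE$ with $0<a<2\lambda-1$, and set all gate weights and all biases to zero. Then $\kappa=(1+a)/2<\lambda$ for any $W_r$. At the equilibrium $(0,0)$, we have $A=(I+aE)/2$ and $B=W_r/2$.

It suffices to find $v$ with $\Psi_I(A,v)>0$. Indeed, for $S=sI$ the vector $b$ of Lemma 3 does not depend on $s$, so we may take $W_r=b$.

Let $t=M+1$ be large. Choose $d=\lfloor t/2+\sqrt t\rfloor+1$ and the pulse of length $w=\lfloor2\sqrt t\rfloor+1$. By Chebyshev's inequality, the walk from $d$ lies in $\{1,\dots,w\}$ at time $t$ with probability at least $3/4$. By (11), $\delta_d\le(2(d-w))^{-1/2}\le1/32$.

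By (16) and (17), each of the $K$ copies then contributes at least $a^{2d}(9/16-1/16)=a^{2d}/2$ to (15). Each other neuron contributes at least $-3$. The total is positive if $K=\lfloor6d(2\lambda-1)^{-2d}\rfloor+1$ and $a$ is close enough to $2\lambda-1$. The width $d-1+K$ has the stated growth.

For the finitely many remaining $M$, take $d=M+2$ and $v_j=(a/3)^j$. Then $[A^kv]_d=2^kv_d$ for $k\le M+1$. Each copy contributes a positive amount to $\Psi_I$, so a large $K$ suffices. ∎

### A.7 Proof of Theorem 3

Let $\mathcal A(m,h_0,a_0)$ be the family of $m\times m$ matrices

$$[Av]_j=(1-\eta_j)v_j+\eta_j\alpha_jv_{j-1},\qquad\eta_j\in[h_0,\tfrac12],\quad|\alpha_j|\le a_0,$$

where indices are taken modulo $m$.

*Step 1: one network realizes the whole family.* Suppose that $h_0(1-a_0)>1/\tau$. Choose $h<h_0$, $\bar a\in(a_0,1)$ and $\epsilon\in(0,1)$ such that $h(1-\bar a-\epsilon)>1/\tau$. Let $\omega=\sigma^{-1}(1-h)$, and choose $\gamma$ with $\tanh\gamma>a_0/\bar a$.

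Split both the state and the input into three blocks of size $m$, indicated by superscripts. Define

$$r_j^{(1)}=\tanh\big(u_j^{(1)}+\epsilon f_j^{(2)}x_j^{(2)}\big),\qquad r_j^{(2)}=\tanh\big(\gamma u_j^{(2)}\big),\qquad r_j^{(3)}=\tanh u_j^{(3)},$$

$$z_j^{(1)}=\sigma\big(\omega u_j^{(3)}\big),\qquad f_j^{(2)}=\sigma\big(4\bar a\,x_{j-1}^{(1)}/\epsilon\big).$$

All other gates equal $1/2$, and $y=x$. The third state block only ensures that the setpoint determines $\bar u$. Here $U_z=0$, $\|U_r\|_\infty=\epsilon$ and $\|U_f\|_\infty=4\bar a/\epsilon$. Thus $\kappa\le1-h(1-\bar a-\epsilon)<\lambda$.

Given $A\in\mathcal A(m,h_0,a_0)$, there is an interior equilibrium with

$$\bar x^{(1)}=0,\qquad\bar x_j^{(2)}=\tanh\big(\gamma\bar u_j^{(2)}\big)=\frac{\alpha_j}{\bar a},\qquad\bar u^{(1)}=-\frac\epsilon2\bar x^{(2)},\qquad\sigma\big(\omega\bar u_j^{(3)}\big)=1-\eta_j.$$

At this equilibrium, the state Jacobian leaves the first block invariant and acts on it as $A$. Since $\bar x=\bar r$, variations of the update gate have no first-order effect. The input Jacobian is therefore diagonal and invertible.

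*Step 2: reduction to $S=I$.* The family $\mathcal A$ is invariant under conjugation by the finite group generated by cyclic shifts and coordinate sign changes. Let $S_1$ be the first diagonal block of $S$. For $\Gamma$ in this group,

$$\Psi_{S_1}(\Gamma A\Gamma',\Gamma v)=\Psi_{\Gamma'S_1\Gamma}(A,v).$$

The group average of $\Gamma'S_1\Gamma$ is $(\operatorname{tr}S_1/m)I$. Hence, if $\Psi_I(A,v)>0$ for one $A\in\mathcal A$, then for every $S\succ0$ some member of $\mathcal A$ has $\Psi_{S_1}>0$. Step 1 and Lemma 3 then give an unstable closed loop.

It remains to find such a pair $(A,v)$ for each $t=M+1$ allowed by (10). Chains of at most $m$ sites may be used, since they are obtained by setting some $\alpha_j$ to zero.

*Step 3: a slow chain followed by a fast one.* Let $L\ge2$ be an integer, $a=1-1/L$, $\nu\in(0,1/2]$ and $\rho=16\nu L+3\sqrt{\nu t}$. Suppose that

$$\rho+1\le\nu t,\qquad1536\,\rho<La^{2\nu t}.\tag{18}$$

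Take $d=\lfloor\nu t+\rho\rfloor+1$ sites with $\eta_j=\nu$, followed by $L$ sites with $\eta_j=1/2$. Let $v$ be the pulse of length $w=\lfloor2\rho\rfloor+1$. By (18), $w<d\le\nu t+L$ and $\rho\ge16\nu L+3$.

Each of $\theta_{j,w}$ and $\theta_{j,0}$ either vanishes or contains an independent waiting time with parameter $\nu$. Hence $\delta_j\le\nu$. By (17) and $\sum_{j\ge1}a^{2j}\le L/2$,

$$\|v\|^2+\sum_{k\ge0}\|A^{k+1}v-A^kv\|^2\le2\rho+1+\nu L\le3\rho .$$

Now start the walk at any fast site. By Markov's inequality, it reaches $d$ at a time $t_0\le16L<t$ with probability at least $7/8$. Continue the walk below site $1$ at rate $\nu$. Given $t_0$, its number of further moves up to time $t$ is binomial with parameters $t-t_0$ and $\nu$. By Chebyshev's inequality, this number is within $3\sqrt{\nu t}$ of its mean with probability at least $8/9$.

With probability at least $7/9$, the number of moves is thus within $\rho$ of $\nu t$, and the walk ends in $\{1,\dots,w\}$. From (16) and $a^L\ge1/4$,

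$$\|A^tv\|^2\ge\tfrac12La^{2(d+L)}\ge\frac{La^{2\nu t}}{512}>3\rho .$$

By (15), $\Psi_I(A,v)>0$. The chain has at most $\nu t+2L$ sites.

*Step 4: covering all horizons.* Define

$$\nu_L=\sqrt{\frac{\ln L}{L}},\qquad\Lambda_L=\frac14\ln\frac{L}{\ln L}-6,\qquad t_L=\frac{L\Lambda_L}{\nu_L}.$$

For large $L$, condition (18) holds whenever

$$\nu\le\nu_L,\qquad20\,\nu_LL\le\nu t\le L\Lambda_L.\tag{19}$$

Indeed, (19) gives $\rho\le19\nu_LL$ and

$$a^{2\nu t}\ge\exp\Big(-\frac{2L\Lambda_L}{L-1}\Big)\ge\tfrac12e^{-2\Lambda_L}=\tfrac12e^{12}\nu_L,$$

while $\frac12e^{12}>1536\cdot19$.

Fix an absolute integer $L_0\ge3$ such that, for all $L\ge L_0$, this implication holds, $\nu_L\le1/2$ and $t_L\ge20(L+1)$. Let $L\ge L_0$ satisfy $L/\nu_L<\tau$. Every integer $t$ with $1\le t<\tau\Lambda_L$ falls into one of three cases.

- If $t>t_L$, apply Step 3 with $\nu=L\Lambda_L/t$. Then (19) holds and $\nu>L/\tau$.
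- If $20L_0\le t\le t_L$, then $20\ell\le t\le t_\ell$ for some integer $\ell\in[L_0,L]$. Apply Step 3 with $\ell$ in place of $L$, and with $\nu=\nu_\ell\ge\nu_L>L/\tau$.
- If $t<20L_0$, use two sites with $\eta_1=\nu_L$, $\eta_2=a=1/2$ and $v=(1,1/4)'$. In the limit $\eta_1\to0$, the first component of $A^kv$ is constant, while the second is positive and strictly increasing. Hence $\Psi_I>0$ in the limit. By continuity, it remains positive for these finitely many $t$ once $L\ge L_1$, where $L_1\ge L_0$ is an absolute constant.

Let $h_0>L/\tau$ be the smallest $\eta_j$ used in these finitely many chains. All of them belong to $\mathcal A(m,h_0,1-1/L)$ with $m=\lceil L\ln L\rceil+2L$, and this family meets the hypothesis of Step 1. For $L\ge L_1$, one network with $3m$ neurons therefore rules out every $S$ and every $M$ with $M+1<\tau\Lambda_L$.

*Step 5: choice of $L$.* Take the largest $L\ge L_1$ such that $3m\le n$ and $L/\nu_L<\tau$. If there is none, then $n$ or $\tau$ is bounded by an absolute constant, and no $M$ satisfies (10) when $c$ is large enough.

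Otherwise, maximality gives $n\le CL\ln L$ or $\tau\le CL^{3/2}/\sqrt{\ln L}$, with $C$ absolute. Both $n$ and $\tau$ exceed $L$. The minimum in (10) is therefore at most an absolute constant times $\sqrt{L/\ln L}$. For large $c$, condition (10) then implies $M+1<\tau\Lambda_L$. ∎
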